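# The Optimal Top-K Schedule in Distributed SGD Is a Ruler Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-K sparsification lowers the communication cost of distributed stochastic gradient descent (SGD), and several methods try to improve it by varying the sparsity level during training. However, it is not known which schedule makes the best use of a total budget, or how much scheduling can gain. This paper answers both questions up to logarithmic factors. The setting is that of high-dimensional smooth Polyak-Łojasiewicz losses, servers that update only reported coordinates, and target errors above the noise floor of uncompressed SGD. Firstly, we show that heavy-tailed sparsity levels give the linear rate of uncompressed SGD without error compensation. The model size is replaced by the ratio of the $\ell_\infty$ and Euclidean smoothness constants. Secondly, we prove that a schedule reaches a target error if and only if it contains a suitably scaled copy of the ruler sequence $1,2,1,4,1,2,1,8,\dots$. Finally, we show that constant, monotone and U-shaped schedules need $\kappa$ times the optimal budget, where $\kappa$ is the condition number. On heterogeneous data, classical error compensation loses the same factor under every schedule.

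## I. Introduction

In distributed SGD, sending gradients often takes longer than computing them. Top-K sparsification addresses this by letting each worker send only the $k$ gradient entries of largest magnitude. Since $k$ can change from round to round, a system with a limited total budget must decide when to spend it.

Ruan et al. [1] posed this decision as an optimization problem for smooth losses under the Polyak-Łojasiewicz (PL) condition. They derived an upper bound on the final error and used it to design AdapTop-K, which sends more at the beginning and the end of training and less in the middle. A comparison of upper bounds, however, cannot identify the best schedule. Their bound also measures a round by the fraction $k/d$ of the $d$ coordinates that it carries. On that measure, Top-K saves no communication in total over uncompressed SGD.

In this paper, we solve the scheduling problem by proving matching upper and lower bounds. We keep track of one more parameter, the ratio $r$ between the smoothness constants of the loss in the $\ell_\infty$ and Euclidean norms. Every smooth loss has $r\le d$.

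The answer comes from the following trade-off. A gradient spread over $2^\ell r$ coordinates is hidden behind noise unless the sparsity level is proportional to $2^\ell$. Once it is seen, it allows a step worth $2^\ell$ ordinary gradient steps, because widely spread directions have low curvature. Level $2^\ell$ is therefore needed about once in every $2^\ell$ rounds, for every $\ell$ and throughout training.

Let $\kappa$ be the condition number, $\mu$ the PL constant, $\nu^2$ the combined variance from sampling and data heterogeneity, and $\epsilon$ the target error. Put $\theta=r\nu^2/(\mu\epsilon)$. Our contributions are the following.

- We give a convergence bound for multi-worker Top-K without error compensation that does not involve $d$. Its linear rate is that of uncompressed SGD up to a constant (Theorem 1).

- We characterize the schedules that reach error $\epsilon$. Up to logarithmic factors, they are those that contain a ruler sequence of length $\kappa$ scaled by $\theta$ (Theorems 2 and 3). Necessity holds on a single instance, even when the levels depend on the observed gradients.

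- We determine the optimal budget, $\tilde\Theta(\theta\kappa)$. Constant, monotone and U-shaped schedules need $\tilde\Theta(\theta\kappa^2)$ (Corollary 1). On heterogeneous data, classical error compensation needs $\tilde\Omega(\theta\kappa^2)$ under any schedule (Theorem 4).

## II. Related Work

Standard analyses of Top-K use the fact that it keeps a fraction $k/d$ of the squared norm [2], [3]. For one worker without error compensation, this gives the PL rate $1-\Theta(k/(d\kappa))$ [4], which is the basis of [1]. With heterogeneous workers, plain averaging of Top-K messages can diverge [5]. Adaptive levels have been chosen by maximizing descent per bit [6], by online learning [7], and by thresholding [8]. Khirirat et al. [6] point out that the usual worst-case analysis cannot show any saving. Zukerman et al. [9] draw random compression levels to build unbiased estimators. We also draw random levels, but our updates remain biased. To our knowledge, no earlier work proves a polynomial minimax separation between varying and constant Top-K levels.

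Several ingredients of our upper bound are known. Signs of Top-K vectors are used in [10]. The role of $\ell_\infty$ smoothness in sign descent is explained in [11], and Xie et al. [12] report that this geometry gives much better empirical constants than the Euclidean one for GPT-2 and ResNet. Lemma 3 is a variant of a majorization lemma of Bannister et al. [13]. Similar sequences govern optimal restarts [14] and accelerated stepsizes [15]. Shared random projections give communication bounds in terms of the Hessian trace [16], but they are a different compressor.

Our lower bound uses the zero-chain method of Carmon et al. [17], which Yue et al. [18] adapted to PL functions. The compression lower bounds in [19], [20] use a worst-case compressor from a class or random sparsification, so they do not constrain Top-K itself. In addition, the $\ell_\infty$ smoothness constant of the usual chains grows linearly with their length. We construct a chain with links of prescribed sizes whose constant is logarithmic.

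## III. System Model

We use the setting of [1]. A server and $M$ workers minimize
$$F(\mathbf w)=\frac1M\sum_{i=1}^M f^i(\mathbf w),\qquad \mathbf w\in\mathbb R^d .$$
The minimum value is $F^*$. Training starts at $\mathbf w_0=0$, where $F(\mathbf w_0)-F^*\le\Delta$.

In round $t=0,\dots,T-1$, the server broadcasts $\mathbf w_t$. Worker $i$ computes a stochastic gradient $\mathbf g_t^i$ at $\mathbf w_t$ from a fresh sample and sends $\mathcal C_{k_t}[\mathbf g_t^i]$. The operator $\mathcal C_k$ keeps the $k$ entries of largest magnitude, with ties broken by index, and zeroes the others. It is the identity for $k\ge d$. We call $(k_0,\dots,k_{T-1})$ the *schedule*.

A server is *sparse* if every $\mathbf w_t$, including the output $\mathbf w_T$, is supported on coordinates that were nonzero in some message before round $t$. This is the zero-respecting condition of [17]. It allows arbitrary stepsizes, momentum, coordinate-wise scaling and randomization. The design problem is
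$$\min\ \sup\ \big(\mathbb E[F(\mathbf w_T)]-F^*\big)\qquad\text{s.t.}\qquad\sum_{t=0}^{T-1}k_t\le K. \tag{1}$$
The minimum is over schedules and sparse servers. The supremum is over instances satisfying the assumptions below.

We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

## IV. Proposed Algorithm

We first analyze randomly drawn sparsity levels. We then use this analysis to build an algorithm for prescribed schedules, and show that its condition on the schedule is necessary. All proofs are in the appendix.

### A. Convergence Analysis

**Assumption 1** (Smoothness). There are $L>0$ and an integer $r\ge1$ such that, for all $\mathbf w,\mathbf v$,
$$F(\mathbf w+\mathbf v)-F(\mathbf w)-\langle\nabla F(\mathbf w),\mathbf v\rangle\le\frac L2\min\{\|\mathbf v\|^2,\ r\|\mathbf v\|_\infty^2\}.$$

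For $r=d$, this is ordinary $L$-smoothness. In general, $rL$ bounds the $\ell_\infty$ smoothness constant. For example, if $\nabla^2F\preceq\operatorname{diag}(L_1,\dots,L_d)$ with $0\le L_j\le L$, one can take $r=\lceil\sum_jL_j/L\rceil$.

**Assumption 2** (Polyak-Łojasiewicz Condition). There is $\mu\in(0,L]$ such that $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^*)$ for all $\mathbf w$.

**Assumption 3** (Bounded Variance and Heterogeneity). At every $\mathbf w$, the stochastic gradients $\mathbf g^i$ are independent and
$$\mathbb E\,\mathbf g^i=\nabla f^i,\qquad \mathbb E\|\mathbf g^i-\nabla f^i\|^2\le\sigma^2,\qquad\frac1M\sum_i\|\nabla f^i-\nabla F\|^2\le\zeta^2 .$$

Put
$$\kappa=L/\mu,\qquad\nu^2=\sigma^2+\zeta^2,\qquad h=\lceil\log_2\kappa\rceil,\qquad r_\ell=2^\ell r .$$
We measure a vector at scale $\ell$ by the norms
$$A_0(\mathbf x)=\|\mathcal C_r[\mathbf x]\|,\qquad A_\ell(\mathbf x)=\|\mathcal C_{r_\ell}[\mathbf x]\|_1/\sqrt{r_\ell}\quad(\ell\ge1).$$

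**Lemma 1** (Multiscale Decomposition). Every vector satisfies $\sum_{\ell=0}^hA_\ell(\mathbf x)^2\le12\|\mathbf x\|^2$. Under Assumptions 1 and 2, every gradient satisfies $\sum_{\ell=0}^hA_\ell(\nabla F)^2\ge\frac14\|\nabla F\|^2$.

Fix an integer $s$, the oversampling factor. In a *step of level $\ell$*, the workers use $k=sr_\ell$. The server computes
$$\hat{\mathbf g}=\frac1M\sum_i\mathcal C_{sr_\ell}[\mathbf g^i],\qquad\mathbf v=\mathcal C_{r_\ell}[\hat{\mathbf g}],$$
and, with $\operatorname{sign}(0)=0$, moves to
$$\mathbf w^+=\begin{cases}\mathbf w-\mathbf v/L,&\ell=0,\\[2pt] \mathbf w-\dfrac{\|\mathbf v\|_1}{rL}\operatorname{sign}(\mathbf v),&\ell\ge1.\end{cases}\tag{2}$$
This server is sparse.

**Lemma 2** (Descent at One Level). Under Assumption 1, a step of level $\ell$ satisfies
$$F(\mathbf w^+)\le F(\mathbf w)-\frac{2^\ell}{8L}\Big[A_\ell(\nabla F(\mathbf w))^2-10A_\ell(\hat{\mathbf g}-\nabla F(\mathbf w))^2\Big].$$

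Using level $\ell$ with frequency proportional to $2^{-\ell}$ cancels the factor $2^\ell$. Lemma 1 then recovers the whole gradient.

**Theorem 1** (Upper Bound for Random Levels). Let Assumptions 1–3 hold and let $s\ge320$. In each round, draw $\ell\in\{0,\dots,h\}$ independently with probability proportional to $2^{-\ell}$, and take a step of level $\ell$. Then $\mathbb E k_t\le sr(h+1)$ and
$$\mathbb E[F(\mathbf w_T)]-F^*\le\Big(1-\frac1{64\kappa}\Big)^T\Delta+\frac{960\,\sigma^2}{\mu M}+\frac{160\,\nu^2}{\mu s}.\tag{3}$$

Up to constants, the first two terms are the standard bound for uncompressed SGD with stepsize $1/L$. The third term is the entire cost of sparsification. The bound in [1] instead has rate $1-k/(d\kappa)$ and an error floor of order $(d/k)\sigma^2/\mu$.

### B. The Proposed RulerTop-K Algorithm

A schedule *contains* a sequence $(a_1,\dots,a_m)$ if there are rounds $t_1<\dots<t_m$ with $k_{t_j}\ge a_j$ for every $j$. The *ruler sequences* are
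$$R_0=(1),\qquad R_J=(R_{J-1},\,2^J,\,R_{J-1}).$$
Thus $R_J$ has length $2^{J+1}-1$ and sum $(J+1)2^J$. Its $j$-th entry is the largest power of two dividing $j$. We write $bR_J$ for $R_J$ with every entry multiplied by $b$.

**Lemma 3** (Universality). $R_J$ contains every sequence with entries in $\{1,2,4,\dots\}$ whose sum is less than $2^{J+1}$.

A schedule that contains a long ruler can therefore serve the random levels of Theorem 1. For a target $\epsilon\le\Delta$, set
$$s=\max\Big\{320,\Big\lceil\frac{640\nu^2}{\mu\epsilon}\Big\rceil\Big\},\qquad T_0=\Big\lceil64\kappa\ln\frac{4\Delta}\epsilon\Big\rceil,$$
and let $J$ be the least integer with $2^{J+1}\ge3T_0(h+1)$.

**Algorithm 1: RulerTop-K in Distributed SGD**

*Input:* a schedule that contains $srR_J$, for instance $srR_J$ itself.

1. The server draws levels $\ell_1,\dots,\ell_{T_0}$ as in Theorem 1.
2. If $\sum_j2^{\ell_j}\ge2^{J+1}$, it outputs $\mathbf w_0$. Otherwise, it uses Lemma 3 to select rounds $t_1<\dots<t_{T_0}$ with $k_{t_j}\ge sr_{\ell_j}$.
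3. In each round $t$:
   - **On each worker $i$:** send $\mathcal C_{k_t}[\mathbf g_t^i]$.
   - **On the server:** if $t=t_j$, truncate each message to its $sr_{\ell_j}$ largest entries and apply (2) at level $\ell_j$. Otherwise, keep the model unchanged.
4. Output $\mathbf w_T$.

**Theorem 2** (A Ruler Is Sufficient). Let Assumptions 1–3 hold and let $3840\sigma^2/(\mu M)\le\epsilon\le\Delta$. On every prescribed schedule that contains $srR_J$, Algorithm 1 achieves $\mathbb E[F(\mathbf w_T)]-F^*\le\epsilon$.

With $\theta=r\nu^2/(\mu\epsilon)$, this ruler has scale $O(r+\theta)$ and length $O(\kappa\ln(2\kappa)\ln(4\Delta/\epsilon))$.

### C. Necessity of the Ruler

The converse rests on a chain whose links have prescribed sizes $n_1,\dots,n_m$.

**Lemma 4** (An $\ell_\infty$-Smooth Chain). There is an absolute constant $C_1\ge1$ with the following property. For all positive integers $n_1,\dots,n_m$ with sum $N\ge3$, there is a continuously differentiable $G:\mathbb R^m\to\mathbb R$ with $\min G=0$ and $G(0)\le3N$ such that, for all $\mathbf z,\mathbf v$:

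(i) $|G(\mathbf z+\mathbf v)-G(\mathbf z)-\langle\nabla G(\mathbf z),\mathbf v\rangle|\le\frac12C_1\ln N\,\|\mathbf v\|_\infty^2$.

(ii) $\displaystyle\sum_j\frac{(\partial_jG(\mathbf z))^2}{n_j}\ge\frac{2G(\mathbf z)}{C_1N\ln N}$.

(iii) If $z_j=\dots=z_m=0$, then $G(\mathbf z)>N$, $|\partial_jG(\mathbf z)|\le12\sqrt{n_j}$, and $\partial_{j'}G(\mathbf z)=0$ for all $j'>j$.

We spread link $j$ over $rn_j$ coordinates and mask it with noise or heterogeneity. The links must then be discovered in order, and link $j$ requires a sparsity level proportional to $n_j$.

**Theorem 3** (A Ruler Is Necessary). Let $\kappa$ exceed an absolute constant. Let $M\ge2$, $\nu>0$, $0<\epsilon\le\Delta/3$ and $d\ge(r+\theta)\kappa$. There are an instance satisfying Assumptions 1–3, an integer $H$ and a number $b$, with
$$2^H\ge\frac{c\,\kappa}{\ln^3\kappa},\qquad b\ge\frac{c\,\theta}{\ln^2\kappa},$$
such that the following holds. In every run of every sparse server that ends with $F(\mathbf w_T)-F^*\le\epsilon$, the schedule contains $bR_H$.

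The instance does not depend on the algorithm, and the conclusion holds for each run. It therefore covers random schedules and levels chosen from the current gradient, as in thresholding without memory. If workers use different levels, it holds with $k_t$ equal to the largest of them.

## V. Evaluation

In this section, we compare families of schedules analytically. For each family, we determine the least budget $K$ at which problem (1) has value at most $\epsilon$. The number of rounds is free, and each family may use its best sparse server. The notation $\tilde\Theta$ hides powers of $\ln\kappa$ and $\ln(\Delta/\epsilon)$.

**Corollary 1** (Optimal Budgets). Assume the conditions of Theorem 3 and
$$\frac{3840\,\sigma^2}{\mu M}\le\epsilon\le\frac{3840\,\nu^2}{\mu}.\tag{4}$$
Then the least budgets are those in Table I. The lower bounds also hold for data-dependent schedules whose realizations lie in the family.

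**Table I. Coordinates per worker needed to reach error $\epsilon$.**

| Family of schedules | Least budget |
|---|---|
| All schedules | $\tilde\Theta(\theta\kappa)$ |
| Constant, monotone or U-shaped | $\tilde\Theta(\theta\kappa^2)$ |
| At most $p$ monotone pieces, $1\le p\le\kappa$ | $\tilde\Theta(\theta\kappa^2/p)$ |
| At most $q$ distinct nonzero levels | $\tilde\Theta(\theta\kappa^{1+1/q})$ |

Scheduling is thus worth a factor $\kappa$, up to logarithms. The schedule of AdapTop-K has two monotone pieces, so it belongs to the second row. To obtain the full gain, a schedule must oscillate throughout training and on many scales. When $\sigma=0$ and $\zeta>0$, condition (4) covers every sufficiently small $\epsilon$.

We next add error compensation [2], which is also used in the experiments of [1]. Worker $i$ starts from $\mathbf e_0^i=0$, sends $\mathcal C_{k_t}[\mathbf e_t^i+\eta_t\mathbf g_t^i]$, and stores the unsent part as $\mathbf e_{t+1}^i$. This memory does not recover the gain, whatever the schedule.

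**Theorem 4** (Lower Bound with Error Compensation). Let $\kappa$ exceed an absolute constant. Let $M\ge2$, $\sigma=0$, $\zeta>0$ and $0<\epsilon\le\Delta/3$. For every positive integer $K$ and every $d\ge r\kappa+2K$, there is an instance satisfying Assumptions 1–3 with the following property. Suppose the workers use error compensation with positive nonincreasing stepsizes, the server is sparse, and $\sum_tk_t\le K$. Then $F(\mathbf w_T)-F^*\le\epsilon$ implies
$$K\ge\frac{c\,\theta\kappa^2}{\ln^5\kappa\,\ln^2T}.$$

These comparisons have limits. Algorithm 1 uses the problem parameters, and it saves communication only when $sr$ is well below $d$. The lower bounds require high dimension and a sparse server. They do not cover other compressors or other forms of worker memory, such as EF21 [21]. We have not optimized the constants or the logarithms.

## VI. Conclusion

This paper characterizes, up to logarithmic factors, the Top-K schedules that reach a given error on high-dimensional smooth PL losses. A schedule succeeds when it contains a long enough and large enough ruler sequence, and fails in the worst case otherwise. RulerTop-K attains the resulting optimal budget, which is independent of the model size. It improves by a factor of the condition number on constant, monotone and U-shaped schedules, and on classical error compensation with heterogeneous data.

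## VII. Appendix

Throughout, $|\mathbf x|_{(j)}$ is the $j$-th largest magnitude among the entries of $\mathbf x$. It is zero for $j>d$. We set $r_{-1}=0$.

### A. Proofs for Lemmas 1 and 2

*Lemma 1.* Let $u_\ell$ be the Euclidean norm of the entries of $\mathbf x$ whose ranks lie in $(r_{\ell-1},r_\ell]$. By Cauchy–Schwarz,
$$A_\ell(\mathbf x)\le\sum_{j=0}^\ell2^{-(\ell-j)/2}u_j .$$
Young's convolution inequality gives $\sum_\ell A_\ell(\mathbf x)^2\le(1-2^{-1/2})^{-2}\|\mathbf x\|^2\le12\|\mathbf x\|^2$.

For the second claim, note that $u_1\le u_0=A_0(\mathbf x)$. For $\ell\ge1$, each of the $r_\ell$ entries counted in $u_{\ell+1}$ has magnitude at most $A_\ell(\mathbf x)/\sqrt{r_\ell}$, so $u_{\ell+1}\le A_\ell(\mathbf x)$. Entries of rank above $r_{h+1}$ have magnitude at most $\|\mathbf x\|_1/r_{h+1}$. Since $r_{h+1}\ge2r\kappa$,
$$\|\mathbf x\|^2\le2\sum_{\ell=0}^hA_\ell(\mathbf x)^2+\frac{\|\mathbf x\|_1^2}{2r\kappa}.\tag{5}$$
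Apply Assumption 1 with $\mathbf v=-\|\nabla F\|_1\operatorname{sign}(\nabla F)/(rL)$, and then Assumption 2. This gives
$$\|\nabla F\|_1^2\le2rL(F-F^*)\le r\kappa\|\nabla F\|^2 .$$
Substituting into (5) proves the claim. ∎

*Lemma 2.* Put $a=A_\ell(\hat{\mathbf g})$ and $e=A_\ell(\hat{\mathbf g}-\nabla F)$.

For $\ell=0$, we have $\|\mathbf v\|=a$ and $\langle\nabla F,\mathbf v\rangle\ge a^2-ae$. For $\ell\ge1$, we have $\|\mathbf v\|_1=\sqrt{r_\ell}\,a$ and $\langle\nabla F,\operatorname{sign}\mathbf v\rangle\ge\sqrt{r_\ell}(a-e)$.

Use the Euclidean part of Assumption 1 in the first case and the $\ell_\infty$ part in the second. Both give
$$F(\mathbf w^+)\le F(\mathbf w)-\frac{2^\ell}{2L}(a^2-2ae).$$
Since $A_\ell(\nabla F)^2\le2a^2+2e^2$,
$$a^2-2ae\ge\tfrac12a^2-2e^2\ge\tfrac14A_\ell(\nabla F)^2-\tfrac52e^2 .\qquad∎$$

### B. Proof for Theorem 1

Level $\ell$ has probability $2^{-\ell}/Z$, where $1\le Z\le2$. Hence $\mathbb Ek_t=sr(h+1)/Z\le sr(h+1)$.

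Condition on $\mathbf w_t$. The gradients $\mathbf g^i$ are independent of the level, so we can use the same gradients to define the error at every level. At level $\ell$ we have $\hat{\mathbf g}-\nabla F=\boldsymbol\xi-\mathbf b_\ell$, where
$$\boldsymbol\xi=\frac1M\sum_i(\mathbf g^i-\nabla f^i),\qquad\mathbf b_\ell=\frac1M\sum_i\big(\mathbf g^i-\mathcal C_{sr_\ell}[\mathbf g^i]\big).$$
The bias satisfies
$$A_\ell(\mathbf b_\ell)^2\le r_\ell\|\mathbf b_\ell\|_\infty^2\le\frac{r_\ell}M\sum_i|\mathbf g^i|_{(sr_\ell+1)}^2 .$$
The rank intervals $(sr_{\ell-1},sr_\ell]$ are disjoint. The $\ell$-th one contains at least $sr_\ell/2$ ranks, each with magnitude at least $|\mathbf g^i|_{(sr_\ell+1)}$. Therefore
$$\sum_\ell A_\ell(\mathbf b_\ell)^2\le\frac2{sM}\sum_i\|\mathbf g^i\|^2 .$$
By Assumption 3, $\mathbb E\|\boldsymbol\xi\|^2\le\sigma^2/M$ and $\frac1M\sum_i\mathbb E\|\mathbf g^i\|^2\le\|\nabla F\|^2+\nu^2$. With the first part of Lemma 1,
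$$\mathbb E\sum_\ell A_\ell(\boldsymbol\xi-\mathbf b_\ell)^2\le\frac{24\sigma^2}M+\frac4s\big(\|\nabla F\|^2+\nu^2\big).$$

Put $\delta_t=F(\mathbf w_t)-F^*$ and $B=240\sigma^2/M+40\nu^2/s$. Average Lemma 2 over the level and apply the second part of Lemma 1:
$$\mathbb E[\delta_{t+1}\mid\mathbf w_t]\le\delta_t-\frac1{8LZ}\Big[\Big(\frac14-\frac{40}s\Big)\|\nabla F\|^2-B\Big]\le\delta_t-\frac1{8LZ}\Big[\frac\mu4\delta_t-B\Big].$$
The last step uses $s\ge320$ and Assumption 2. Iterating gives
$$\mathbb E\delta_T\le\Big(1-\frac1{32\kappa Z}\Big)^T\Delta+\frac{4B}\mu,$$
which implies (3). ∎

### C. Proofs for Lemma 3 and Theorem 2

*Lemma 3.* We use induction on $J$. The case $J=0$ is immediate. If the sum is less than $2^J$, the sequence is already contained in $R_{J-1}$.

Otherwise, consider the first entry at which the partial sum reaches $2^J$. It is a power of two less than $2^{J+1}$, so it is at most $2^J$. Match it to the middle entry of $R_J$. The entries before it have sum less than $2^J$, and so do the entries after it. Match these two parts to the two copies of $R_{J-1}$. ∎

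*Theorem 2.* Let $X=\sum_j2^{\ell_j}$. Since $e^x\le1+2x$ on $[0,1]$ and $\mathbb E2^{\ell_j}\le h+1$,
$$\mathbb E\,e^{X/2^h}\le\exp\big(2T_0(h+1)/2^h\big).$$
By Markov's inequality and $2^h\le2\kappa$,
$$\Pr[X\ge2^{J+1}]\le\Pr[X\ge3T_0(h+1)]\le e^{-T_0/(2\kappa)}\le\frac\epsilon{4\Delta}.$$
This event contributes at most $\epsilon/4$ to the expected error.

On its complement, Algorithm 1 performs exactly $T_0$ steps of the process in Theorem 1. Errors are nonnegative, so this event contributes at most the right side of (3) with $T=T_0$. Each of the three terms there is at most $\epsilon/4$. ∎

### D. Proof for Lemma 4

We build a smooth measure of progress $P(\mathbf z)$, which behaves like $\min_j\{x_j+z_j|z_j|\}$ for increasing thresholds $x_j$. The function $G$ will be a nonincreasing function of $P$.

**Construction.** Put $x_j=2\sum_{j'<j}n_{j'}$ for $j=1,\dots,m+1$, and let $\alpha=2+\ln N\ge3$. For $x\in\mathbb R$ and $\mathbf z\in\mathbb R^m$, define
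$$\rho_j=\operatorname{arsinh}\frac{x-x_j}{n_j}-2\operatorname{arsinh}\frac{z_j}{\sqrt{n_j}},\qquad S=\sum_{j=1}^m(\rho_j)_+^\alpha,\qquad\Psi(S)=1-(1-S)_+^3 .$$

Fix $\mathbf z$. Each $\rho_j$ increases strictly in $x$ from $-\infty$ to $\infty$. Hence $\{x:0<S<1\}$ is a bounded interval $I=(x^-,x^+)$, and $S(x^+)=1$. The map $x\mapsto\Psi(S)$ is a continuous distribution function that increases only on $I$. Its mean is
$$P(\mathbf z)=\int_{\mathbb R}\big[\mathbf 1_{x>0}-\Psi(S(x,\mathbf z))\big]dx\ \in I .$$
The integrand is $C^2$ in $\mathbf z$, and $I$ stays bounded when $\mathbf z$ does. So $P$ is $C^2$, and we can differentiate under the integral. The derivatives of the integrand vanish for $x\notin I$.

Put $a_j=\sqrt{n_j+z_j^2}$ and $D_j(x)=\sqrt{n_j^2+(x-x_j)^2}$. Then
$$\partial_x\rho_j=\frac1{D_j},\qquad\partial_{z_j}\rho_j=-\frac2{a_j},\qquad|\partial_{z_j}^2\rho_j|\le\frac2{a_j^2}.$$
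We have $D_j/n_j=\cosh\big(2\operatorname{arsinh}(z_j/\sqrt{n_j})+\rho_j\big)$ and $\cosh(2\operatorname{arsinh}y)=1+2y^2$. Shifting the argument of $\cosh$ by at most one changes its value by a factor at most $e$. Therefore
$$a_j^2/3\le D_j(x)\le6a_j^2\qquad\text{whenever }0\le\rho_j(x)\le1.\tag{6}$$
For $x\le x^+$, every $\rho_j(x)$ is at most one. So (6) applies whenever $x\le x^+$ and $\rho_j(x)>0$. Call $j$ *active* if $\rho_j(x^+)>0$.

**First derivatives.** Define
$$\pi_j=\int_I\Psi'(S)\,\alpha(\rho_j)_+^{\alpha-1}\frac{dx}{D_j(x)} .$$
These numbers are nonnegative and vanish for inactive $j$. Their sum is $\int_I\partial_x\Psi(S)\,dx=1$. Since $\partial_jP=\frac2{a_j}\int_I\Psi'(S)\alpha(\rho_j)_+^{\alpha-1}dx$, inequality (6) gives
$$\tfrac23a_j\pi_j\le\partial_jP\le12a_j\pi_j.\tag{7}$$

For all $j$ and $x$, we have $N+D_j(x)\asymp N+|x|$. Because $P\in I$, some $j$ satisfies $0<\rho_j(P)\le\rho_j(x^+)\le1$. For that $j$, (6) gives $D_j(P)\asymp D_j(x^+)$. Hence
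$$N+|P|\asymp N+|x^+|.\tag{8}$$
Every active $j$ then has $a_j^2\le3D_j(x^+)\le C(N+|P|)$. By (7),
$$\|\nabla P\|_1^2\le C(N+|P|).\tag{9}$$

For a lower bound, note that $1+|x^+-x|\le4D_j(x^+)$ for $x\in[x_j,x_{j+1}]$, an interval of length $2n_j$. Thus
$$\sum_{j\text{ active}}\frac{n_j}{a_j^2}\le6\sum_j\frac{n_j}{D_j(x^+)}\le12\int_0^{2N}\frac{dx}{1+|x^+-x|}\le\frac{CN\ln N}{N+|x^+|}.$$
In the last step, the integral is at most $2\ln(1+2N)$ in all cases, and at most $4N/|x^+|$ when $|x^+|\ge4N$. By Cauchy–Schwarz,
$$1=\Big(\sum_j\pi_j\Big)^2\le\Big(\sum_j\frac{a_j^2\pi_j^2}{n_j}\Big)\Big(\sum_{j\text{ active}}\frac{n_j}{a_j^2}\Big).$$
Together with (7) and (8), this yields
$$\sum_j\frac{(\partial_jP)^2}{n_j}\ge\frac{c\,(N+|P|)}{N\ln N}.\tag{10}$$

**Second derivatives.** Let $\|\mathbf v\|_\infty\le1$, and let dots denote derivatives in $\mathbf z$ along $\mathbf v$. For $x\in I$, put $Q=\sum_j(\rho_j)_+^{\alpha-2}/a_j^2$. Cauchy–Schwarz and $S\le1$ give $\dot S^2\le4\alpha^2SQ\le4\alpha^2Q$. Also,
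$$|\ddot S|\le\big(4\alpha(\alpha-1)+2\alpha\big)Q\le4\alpha^2Q .$$
Since $|\Psi'|\le3$ and $|\Psi''|\le6$ on $[0,1]$, we obtain $|\mathbf v^\top\nabla^2P\,\mathbf v|\le36\alpha^2\int_IQ\,dx$.

By (6), $1/a_j^2\le6\,\partial_x\rho_j$ at the points of $I$ where $\rho_j>0$. Hence
$$\int_IQ\,dx\le\frac6{\alpha-1}\sum_j\rho_j(x^+)_+^{\alpha-1}\le\frac{6\,m^{1/\alpha}}{\alpha-1}\le\frac{6e}{\alpha-1}.$$
The second step is Hölder's inequality with $S(x^+)=1$, and the third uses $m\le N$. By homogeneity, for all $\mathbf v$,
$$|\mathbf v^\top\nabla^2P\,\mathbf v|\le C\ln N\,\|\mathbf v\|_\infty^2.\tag{11}$$

**The function $G$.** Let $G=\Phi\circ P$, where
$$\Phi(x)=\begin{cases}3N-x,&x\le2N,\\ (4N-x)_+^2/(4N),&x\ge2N.\end{cases}$$
At $\mathbf z=0$ we have $x^-=0$, so $P>0$ and $G(0)\le3N$. When all $z_j$ are large enough, $x^-\ge4N$ and $G=0$.

We have $|\Phi'|\le1$. Moreover, $\Phi'$ is $1/(2N)$-Lipschitz and locally constant outside $[2N,4N]$. Along any line with direction $\mathbf v$, the derivative of $G$ is therefore locally Lipschitz. By (9) and (11), its own derivative is bounded in absolute value by $C\ln N\|\mathbf v\|_\infty^2$ almost everywhere. This proves (i).

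Property (ii) follows from (10) and the inequality $\Phi(x)\le3\Phi'(x)^2(N+|x|)$, which holds on both pieces. We take $C_1$ large enough for (i) and (ii).

For (iii), suppose $z_j=\dots=z_m=0$. Then $\rho_j(x_{j+1})=\operatorname{arsinh}2>1$, so $P<x^+<x_{j+1}\le2N$ and $G>N$. Every $j'>j$ has $\rho_{j'}(x^+)<0$, so it is inactive and $\partial_{j'}G=0$. Finally, $a_j=\sqrt{n_j}$, and (7) gives $|\partial_jG|\le12\sqrt{n_j}$. ∎

### E. Proof for Theorem 3

**The loss.** Take any sizes $n_1,\dots,n_m$ whose sum $N\ge3$ satisfies
$$C_1^2N\ln^2N\le\kappa.\tag{12}$$
Choose disjoint blocks $B_1,\dots,B_m$ of coordinates with $|B_j|=rn_j$. Define
$$z_j(\mathbf w)=\frac\beta{rn_j}\sum_{a\in B_j}w_a,\qquad F(\mathbf w)=\frac\epsilon NG(\mathbf z(\mathbf w)),\qquad\beta^2=\frac{C_1\mu rN^2\ln N}\epsilon .$$
Then $F^*=0$ and $F(0)\le3\epsilon\le\Delta$.

We have $\|\mathbf z(\mathbf v)\|_\infty^2\le(\beta^2/r)\min\{\|\mathbf v\|^2,r\|\mathbf v\|_\infty^2\}$. So Lemma 4(i) gives Assumption 1 with constant $C_1^2\mu N\ln^2N$, which is at most $L$ by (12). Lemma 4(ii) gives Assumption 2:
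$$\|\nabla F\|^2=\frac{\epsilon^2\beta^2}{N^2r}\sum_j\frac{(\partial_jG)^2}{n_j}\ge2\mu F .$$

Put $\gamma^2=144C_1\mu\epsilon\ln N/r$. Lemma 4(iii) becomes the following statement.

> **(Z)** If $\mathbf w$ vanishes on $B_j\cup\dots\cup B_m$, then $F(\mathbf w)>\epsilon$. The gradient vanishes on $B_{j+1}\cup\dots\cup B_m$, and its entries on $B_j$ have magnitude at most $\gamma/\sqrt{n_j}$.

**The workers.** Let $\mathbf y$ be supported outside the blocks, with $\|\mathbf y\|\le\max\{\sigma,\zeta\}$. Worker $i$ observes
$$\mathbf g^i=\nabla F+c^i\mathbf y,\qquad\tfrac12\le|c^i|\le1.\tag{13}$$
If $\sigma\ge\zeta$, take $f^i=F$ and let the $c^i$ be fresh independent uniform signs. Otherwise, fix numbers $c^i$ with sum zero and take $f^i(\mathbf w)=F(\mathbf w)+c^i\langle\mathbf y,\mathbf w\rangle$. Such numbers exist for $M\ge2$: use pairs $(1,-1)$ and, if $M$ is odd, one triple $(1,-\frac12,-\frac12)$. Assumption 3 holds in both cases.

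**Order of discovery.** Consider a run that ends with $F(\mathbf w_T)\le\epsilon$. Let $t_j$ be the first round in which some message is nonzero on $B_j\cup\dots\cup B_m$. By (Z), $\mathbf w_T$ is nonzero on $B_m$. Since the server is sparse, all $t_j$ exist and are at most $T-1$.

For $t\le t_j$, the iterate $\mathbf w_t$ vanishes on $B_j\cup\dots\cup B_m$. By (Z), all gradients in these rounds vanish on the blocks after $B_j$. Hence
$$t_1<\dots<t_m,\quad\text{and a coordinate of }B_j\text{ is sent in round }t_j.\tag{14}$$

**Choice of sizes and mask.** Let $(n_j)=R_H$, where $H$ is the largest integer for which $N=(H+1)2^H$ satisfies (12). For large $\kappa$, we have $H\ge1$, $N\le\kappa$ and $2^H\ge c\kappa/\ln^3\kappa$. Set
$$b=\frac{\nu^2}{32\gamma^2(H+1)},\qquad\text{so that}\qquad\frac{c\,\theta}{\ln^2\kappa}\le b\le\theta .$$
For each $\ell=0,\dots,H$, give $\mathbf y$ exactly $\lfloor b2^\ell\rfloor$ entries equal to $4\gamma2^{-\ell/2}$. Then
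$$\|\mathbf y\|^2\le16\gamma^2b(H+1)=\nu^2/2\le\max\{\sigma^2,\zeta^2\}.$$
The construction uses at most $rN+b2^{H+1}\le(r+\theta)\kappa\le d$ coordinates.

In round $t_j$, every worker's gradient has at least $\lfloor bn_j\rfloor$ entries outside the blocks with magnitude at least $2\gamma/\sqrt{n_j}$. By (Z), these exceed all its entries on $B_j$. Sending a coordinate of $B_j$ therefore requires $k_{t_j}\ge\lfloor bn_j\rfloor+1>bn_j$. By (14), the schedule contains $bR_H$. ∎

### F. Proof for Corollary 1

Under (4), $sr=O(\theta)$ and $\kappa\le2^J=\tilde O(\kappa)$. For the upper bounds, Theorem 2 shows that it suffices to exhibit schedules containing $srR_J$.

For the lower bounds, a method with expected error at most $\epsilon$ has a run with error at most $\epsilon$ on the instance of Theorem 3. In that run, select $m=2^{H+1}-1$ rounds that witness $bR_H$.

*All schedules.* The selected rounds cost at least $b(H+1)2^H=\tilde\Omega(\theta\kappa)$. The schedule $srR_J$ costs $sr(J+1)2^J=\tilde O(\theta\kappa)$.

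*At most $p$ monotone pieces.* The selected rounds split into at most $p$ consecutive segments on which the level is monotone. Consider a segment of length $y\ge2$, and take its first and its last $\lfloor y/2\rfloor$ positions.

Any $n$ consecutive entries of a ruler include one larger than $n/2$. By monotonicity, all levels in one of the two groups are therefore at least $b\lfloor y/2\rfloor/2$. The segment costs at least $by^2/18$, and this also holds for $y=1$. By Cauchy–Schwarz, the total cost is at least $bm^2/(18p)=\tilde\Omega(\theta\kappa^2/p)$.

For the upper bound, choose the integer $a\in[0,J]$ with $2^{J-a}\le p<2^{J-a+1}$. Raise every entry of $R_J$ below $2^a$ to $2^a$. Exactly $2^{J-a}-1$ entries exceed $2^a$, and cutting after each of them leaves at most $p$ nondecreasing pieces. After scaling by $sr$, the cost is at most
$$sr\big(2^{J+1+a}+(J+1)2^J\big)=\tilde O(\theta\kappa^2/p).$$
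For $p=1$ this schedule is constant. Constant, monotone and U-shaped schedules have at most two pieces, so the second row of Table I follows as well.

*At most $q$ levels.* Let $v_1<v_2<\cdots$ be the levels used in the selected rounds, and put $v_0=b/2$. The largest level is at least $b2^H$. Multiplying the successive ratios up to the first such level shows that some $j$ has $v_{j-1}<b2^H$ and $v_j/v_{j-1}\ge2^{H/q}$.

For $\frac12\le x<2^H$, at least $2^H/(2x)$ entries of $R_H$ exceed $x$. Take $x=v_{j-1}/b$. The corresponding rounds have level at least $v_j$, so they cost at least
$$b2^{H-1}\frac{v_j}{v_{j-1}}=\tilde\Omega(\theta\kappa^{1+1/q}).$$

For the upper bound, put $\lambda=2^{\lceil J/q\rceil}$ and round each entry of $R_J$ up to the nearest of $\lambda,\lambda^2,\dots,\lambda^q$. This multiplies the cost by at most $\lambda=\tilde O(\kappa^{1/q})$. ∎

### G. Proof for Theorem 4

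Use the loss of Appendix E with $n_1=\dots=n_m=1$, where $m=N$ is the largest integer satisfying (12). Then $c\kappa/\ln^2\kappa\le m\le\kappa$. Use the deterministic version of (13), and let $\mathbf y$ have $2K$ entries equal to $\zeta/\sqrt{2K}$.

The memory of a coordinate is zero as long as its gradients have been zero. So (14) still holds for any run that ends with $F(\mathbf w_T)\le\epsilon$. Put $\Gamma_t=\sum_{\tau\le t}\eta_\tau$.

Each worker sends at most $K$ entries in total, so it never sends some coordinate in the support of $\mathbf y$. In round $t$, that coordinate of $\mathbf e_t^i+\eta_t\mathbf g_t^i$ has magnitude at least $\Gamma_t\zeta/\sqrt{8K}$. Every entry that the worker sends in round $t$ is at least as large.

Let $j\ge2$. By (Z), the gradient entries on $B_j$ are zero through round $t_{j-1}$ and have magnitude at most $\gamma$ through round $t_j$. One of these coordinates is sent in round $t_j$, so
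$$\gamma\,(\Gamma_{t_j}-\Gamma_{t_{j-1}})\ge\frac{\Gamma_{t_j}\,\zeta}{\sqrt{8K}} .$$
It follows that
$$\ln\frac{\Gamma_{t_j}}{\Gamma_{t_{j-1}}}\ge1-\frac{\Gamma_{t_{j-1}}}{\Gamma_{t_j}}\ge\frac\zeta{\gamma\sqrt{8K}} .$$
The stepsizes are nonincreasing, so $\Gamma_{T-1}/\Gamma_0\le T$. Summing over $j=2,\dots,m$ gives $\ln T\ge(m-1)\zeta/(\gamma\sqrt{8K})$. Therefore
$$K\ge\frac{(m-1)^2\zeta^2}{8\gamma^2\ln^2T}\ge\frac{c\,\theta\kappa^2}{\ln^5\kappa\,\ln^2T}.\qquad∎$$
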